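\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Dual-Mandate Patrols:\\ Minimax Regret for Monotone Effort Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rangers who protect a large park must divide a budget $B$ of patrol effort among $N$ targets while learning how detections at each target grow with effort. For monotone, $L$-Lipschitz rewards, the LIZARD algorithm of Xu et al.\ has a stated regret of $O(L^{4/3}NT^{2/3}\log^{1/3}T)$ over $T$ rounds. We give an algorithm, QUAIL, with regret at most $27(V^2N\Lambda)^{1/3}T^{2/3}$, where $V=\min\{LB,N\}$ and $\Lambda=1+|\log_2(\max\{1,L\}B/N)|$. The guarantee holds even against attackers who adapt to past patrols. For fixed $B$ and $L$ the dependence on $N$ falls to $(N\log N)^{1/3}$, and the growth in $L$ falls from a power to $\log^{1/3}L$. For $1\le B\le N/2$ and $LB\le N$, we prove a stochastic lower bound that matches in all four parameters up to a universal constant, including the logarithm. For steeper rewards, we determine the minimax regret when $N$ is bounded or $T=O(N^3)$. For monotone rewards with no continuity assumption, it is $\Theta(NT^{2/3}+T)$.
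\end{abstract}

\section{Introduction}

In a park with few patrol records, each patrol has two jobs: to remove snares today and to reveal where they will be found tomorrow. \citet{xu} call such patrols \emph{dual-mandate} and model them as a bandit problem. A defender repeatedly splits a budget $B$ among $N$ targets and sees, for each target, whether an attack was detected. The detection probability is an unknown, nondecreasing, $L$-Lipschitz function of the effort spent there. Their main theorem bounds the regret of the LIZARD algorithm by $O(L^{4/3}NT^{2/3}\log^{1/3}T)$.

This guarantee leaves three practical concerns. It is linear in the size of the park, even when a single team is available. It grows polynomially in $L$, so a cautious estimate of $L$ is expensive. It also assumes that attackers never change their behavior.

We address all three with QUAIL (QUantile-Averaged Implicit-exploration Learner). The algorithm (i)~shares each observation among effort levels that are close in \emph{quantile} under its own sampling distribution, (ii)~scales this sharing to the reward that each level can produce, and (iii)~uses a regularizer whose curvature matches the resulting variance. We also prove lower bounds that determine the minimax regret up to a constant whenever $1\le B\le N/2$ and $LB\le N$. This range contains the settings in which \citeauthor{xu} run LIZARD, where $L=1$ and $B\le N/5$. For $L=1$ the minimax regret is
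\[
\Theta\Big(\min\Big\{BT,\ B^{2/3}\big(N\log(N/B)\big)^{1/3}\,T^{2/3}\Big\}\Big).
\]

\section{Background}

One-dimensional Lipschitz bandits have regret of order $T^{2/3}$ up to logarithms, and the exponent worsens with the dimension \citep{kleinberg04,kleinberg19}. Additive rewards avoid this loss, because each pair of a target and an effort level can be treated as an arm of a combinatorial semi-bandit \citep{chen}. Both \citet{xu} and \citet{zuo} take this route with uniform grids. \citet{tang} obtain regret $O(NT^{2/3}\log^{1/3}T)$ in a related model on the probability simplex, without monotonicity. The factor $\log^{1/3}T$ alone is easy to remove: on a uniform grid of $J$ levels, the algorithm of \citet{audibert} has regret $O(N\sqrt{JT}+NLT/J)$. Table~\ref{tab} compares these bounds with ours.\footnote{The appendix of \citet{xu} concludes with $L^{1/3}$ in place of $L^{4/3}$. We compare against that form, which is the stronger one for $L\ge1$. The form with $L^{4/3}$ cannot hold uniformly as $L\to0$: take $B=N/2$ and $T=\lceil1/L\rceil$ in Theorem~\ref{thm:scarce}.} Other work assumes concave or parametric response curves \citep{dagan,fontaine,montanari}, which we do not.

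\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Coefficient of $T^{2/3}$ & At $L=B=1$\\
\midrule
\citet{xu}, appendix & $L^{1/3}N\log^{1/3}T$ & $N\log^{1/3}T$\\
\citet{zuo} & $L^{1/3}(BN)^{2/3}\log^{1/3}T$ & $N^{2/3}\log^{1/3}T$\\
Uniform grid with \citet{audibert} & $L^{1/3}N$ & $N$\\
QUAIL (Theorem~\ref{thm:main}) & $(V^2N\Lambda)^{1/3}$ & $(N\log N)^{1/3}$\\
Lower bound for $LB\le N$ (Theorem~\ref{thm:scarce}) & $(V^2N\Lambda)^{1/3}$ & $(N\log N)^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Regret for large $T$, up to constants. Since $V^2N\Lambda\le2LBN^2$, the bound for QUAIL is never of larger order than those above it.}
\label{tab}
\end{table}

Several of our tools come from earlier work. Regularized learning on the marginals of a combinatorial action set follows \citet{audibert}. Inflating the denominator of an importance weight is the implicit exploration of \citet{kocak}. \citet{eldowa} use a tuned Tsallis entropy to sharpen a logarithmic factor for feedback graphs, and we use the classical Bose--Einstein entropy for the same purpose. The fact that errors of a monotone function telescope is standard; \citet{dey} use it over a fixed partition of contexts. In Colonel Blotto games with known payoffs, \citet{beaglehole} obtain running times polylogarithmic in the number of troops, and \citet{bichler} round bids to quantiles of a mixed strategy. Our lower bounds build on the hidden bumps of \citet{kleinberg04} and on the hardness of noisy binary search \citep{karp}. To our knowledge, the quantile estimator and the rates proved here are new.

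\section{Problem Description}

We use the model of \citet{xu}. Let $1\le B\le N$. In round $t$ the defender selects a patrol $\beta^{(t)}$ from
\[
\mathcal A=\Big\{\beta\in[0,1]^N:\ \textstyle\sum_i\beta_i\le B\Big\}.
\]
For each target $i$ she observes $X_i^{(t)}\in\{0,1\}$, whose conditional mean is $\mu_i^{(t)}(\beta_i^{(t)})$. Her regret is
\[
\Reg(T)=\sup_{\beta\in\mathcal A}\ \E\sum_{t=1}^T\sum_{i=1}^N\Big(\mu_i^{(t)}(\beta_i)-\mu_i^{(t)}(\beta_i^{(t)})\Big).
\]

\subsection{Domain Characteristics}

\paragraph{Monotonicity and Lipschitz continuity} Unless stated otherwise, each $\mu_i^{(t)}:[0,1]\to[0,1]$ is nondecreasing, $L$-Lipschitz, and zero at zero. The constant $L>0$ is known.

\paragraph{Attackers} Our upper bounds allow the functions $\mu_i^{(t)}$ to depend on everything that happened before round $t$. Our lower bounds use only the original stochastic model, in which the functions are fixed and the observations are independent given the patrol. We write $R^\star$ for the minimax regret in that model.

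\paragraph{Features and history} \citeauthor{xu} also allow historical data and Lipschitz continuity across target features. Their regret bound gains nothing from either, and we use neither. Accordingly, $R^\star$ refers to the case with no history and arbitrary features. The feature condition is vacuous when features are at least $1/L$ apart.

\paragraph{Notation} Logarithms are natural unless marked. We set
\begin{gather*}
V=\min\{LB,N\},\qquad r=\max\{1,L\}B/N,\\
\Lambda_-=1+\log_2\max\{1,1/r\},\qquad \Lambda_+=1+\log_2\max\{1,r\},\qquad \Lambda=\Lambda_-\Lambda_+=1+|\log_2r|.
\end{gather*}
No patrol earns more than $V$ in expectation, so every policy has regret at most $VT$.

\subsection{Domain Challenges}

When the budget is scarce, most targets receive little effort and return observations of small variance. Uniform grids and uniform confidence radii ignore this. When rewards are steep, a different difficulty appears.

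\begin{example}
Let $N=2$ and $B=1$. Suppose that $\mu_1$ climbs from $0$ to $1$ on $[\theta-1/L,\theta]$ and that $\mu_2$ does so on $[1-\theta-1/L,1-\theta]$. The patrol $(\theta,1-\theta)$ earns $2$, while any patrol with $|\beta_1-\theta|\ge1/L$ earns at most $1$. A grid chosen without knowing $\theta$ therefore needs $\Omega(L)$ levels.
\end{example}

To avoid a power of $L$, we must use a fine grid without exploring its levels one by one.

\section{QUAIL Online Learning Algorithm}

QUAIL takes effort levels $\Psi=\{0=\psi_1<\dots<\psi_J\}\subseteq[0,1]$ and \emph{caps} $0<c_1\le\dots\le c_J\le1$ satisfying $\mu_i^{(t)}(\psi_j)\le c_j$. Levels with the same cap form a \emph{band}. It also takes a learning rate $\eta$ and a parameter $\gamma$, and we write $\gamma_j=\gamma/c_j$.

An \emph{arm} is a pair $(i,j)$. A patrol $\beta\in\mathcal A\cap\Psi^N$ is a \emph{super arm}, encoded by $z_{ij}=\one\{\beta_i=\psi_j\}$. Let $\mathcal P$ be the convex hull of the super arms. Each $p\in\mathcal P$ lists the marginals of a random patrol that always respects the budget.

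\subsection{Optimistic Estimates from Quantiles}

Suppose the patrol is drawn with marginals $p$. Define
\[
F_{ij}=\sum_{k\le j}p_{ik},\qquad \bar F_{ij}=\sum_{k:\,c_k\le c_j}p_{ik},\qquad w_{ij}=p_{ij}+\gamma_j .
\]
If target $i$ receives effort $\psi_k$, draw $U_i$ uniformly from $(F_{i,k-1},F_{ik}]$ with fresh randomness. Then $U_i$ is uniform on $(0,1]$ and records the quantile of the effort played. Arm $(i,j)$ uses the observation whenever $U_i$ falls in its \emph{window}
\[
W_{ij}=\big(F_{i,j-1},\ \min\{F_{ij}+\gamma_j,\ \bar F_{ij}\}\big].
\]
Writing $|W_{ij}|$ for the length of the window, the estimate is
\begin{equation}\label{eq:est}
\hat\mu_{ij}=\frac{X_i\one\{U_i\in W_{ij}\}+c_j\,(w_{ij}-|W_{ij}|)}{w_{ij}} .
\end{equation}
The window contains only efforts of at least $\psi_j$, and the part cut off at the top of the band is credited with the cap. Monotonicity therefore makes the estimate optimistic. A single estimate may be badly biased, but the $p$-weighted biases in a band sum to at most $\gamma$, however many levels the band contains.

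\subsection{Super Arm Selection}

Let $h(x)=(1+x)\log(1+x)-x\log x$ be the Bose--Einstein entropy, and let $\Phi(p)=\sum_{i,j}h(p_{ij}/\gamma_j)$. QUAIL plays the marginals
\begin{equation}\label{eq:ftrl}
p^{(t)}=\arg\max_{p\in\mathcal P}\ \Big\{\eta\sum_{s<t}\langle p,\hat\mu^{(s)}\rangle+\Phi(p)\Big\}.
\end{equation}
The second derivative of $\Phi$ in coordinate $(i,j)$ is $-1/(p_{ij}w_{ij})$, which cancels the importance weight in Eq.~\ref{eq:est}.

\begin{algorithm}[h]
\caption{QUAIL}
\textbf{Inputs:} levels $\Psi$, caps $c_1,\dots,c_J$, parameters $\eta,\gamma$\\
\For{$t=1,\dots,T$}{
Compute $p^{(t)}$ from Eq.~\ref{eq:ftrl}\\
Draw and play a super arm with marginals $p^{(t)}$\\
For each target $i$, observe $X_i^{(t)}$ and draw $U_i$\\
Compute $\hat\mu^{(t)}$ from Eq.~\ref{eq:est}
}
\end{algorithm}

\subsection{Incorporating Further Constraints}

Patrols may face additional limits, such as a separate budget for each patrol post. Theorems~\ref{thm:fixed} and~\ref{thm:main} hold unchanged if $\mathcal A$ is replaced by any nonempty \emph{downward-closed} subset, meaning one in which lowering effort preserves feasibility. We simply omit from all sums the arms that occur in no super arm.

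\section{Regret Analysis}

We first bound the regret on a fixed grid, then adapt the grid to the budget and horizon, and finally prove lower bounds. Complete proofs of all statements are in the appendix.

\subsection{Fixed Discretization}

Let $\Reg_\Psi$ denote regret against $\mathcal A\cap\Psi^N$. Let $H$ be the number of bands and let $S=\max_{p\in\mathcal P}\sum_{i,j}p_{ij}c_j$.

\begin{theorem}\label{thm:fixed}
Suppose the rewards are nondecreasing and respect the caps; no continuity is needed. For $0<\eta\le1/8$ and $0<\gamma\le1$, QUAIL satisfies
\begin{equation}\label{eq:fixed}
\Reg_\Psi(T)\le\frac{\max_{\mathcal P}\Phi}{\eta}+4\eta ST+NH\gamma T .
\end{equation}
In particular, for any $J\ge2$ levels, unit caps and $\eta=\gamma=\min\{1/8,(\log(eJ)/T)^{1/3}\}$ give
\[
\Reg_\Psi(T)\le8NT^{2/3}\log^{1/3}(eJ).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The three terms are the range of the regularizer, the variance of the estimates, and their bias. The bias is bounded by shifting a monotone function by $\gamma_j$ in quantile space and telescoping.
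\end{proof}

The number of levels enters only through a logarithm. Bounds that treat levels as unrelated arms grow as $\sqrt J$.

\subsection{Adaptive Discretization}\label{sec:tuning}

Set
\[
\epsilon=\Big(\frac{N\Lambda}{VT}\Big)^{1/3},\qquad \eta=\epsilon,\qquad \gamma=\frac{\epsilon V}{N\Lambda_-},\qquad \delta=\frac{\epsilon V}{LB}.
\]
If $\epsilon>1/8$, play arbitrarily. Otherwise define $n_1=0$ and $n_{j+1}=n_j+1+\lfloor\delta n_j\rfloor$. The levels are the numbers $\psi_j=\delta Bn_j/N$ that lie below $1$, together with $1$. This grid is uniform below the average effort $B/N$ and roughly geometric above it. With $\bar c=\min\{1,L\}$, let $c_j$ be the smallest of $\bar c,\bar c/2,\bar c/4,\dots$ that is at least $\max\{V/N,\min\{1,L\psi_j\}\}$.

\begin{theorem}\label{thm:main}
For all $1\le B\le N$, $L>0$, and $T\ge1$, QUAIL with these parameters satisfies
\[
\Reg(T)\le\min\big\{VT,\ 27\,(V^2N\Lambda)^{1/3}\,T^{2/3}\big\}.
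\]
If the horizon is unknown, restarting with horizons $1,2,4,\dots$ gives the same bound with $73$ in place of $27$.
\end{theorem}

\begin{proof}[Proof sketch]
Rounding, variance, and bias each cost $O(\epsilon V)$ per round. The budget limits the mass that $p$ can put on high efforts, which gives $\max\Phi\le8N\Lambda/\epsilon$.
\end{proof}

All levels other than $1$ are multiples of $\delta B/N$. For the budget set $\mathcal A$, the polytope $\mathcal P$ is therefore a linear image of the unit flows in the knapsack dynamic program, whose size is polynomial in $N$, $L$, and $T$. Eq.~\ref{eq:ftrl} is a concave maximization over these flows, and following the flow at random draws a patrol.

With a single shared budget, the defender can also abandon a few targets in order to round up her effort everywhere else. This gives a bound that does not involve $L$.

\begin{theorem}\label{thm:free}
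On the budget set $\mathcal A$, run QUAIL with the parameters for $L=N/B$. For all nondecreasing rewards with values in $[0,1]$, continuous or not, $\Reg(T)\le27NT^{2/3}+T$.
\end{theorem}

\subsection{Tightness of the Bounds}

Throughout this section $N\ge2$, $1\le B\le N/2$, and $T\ge1$, and $c>0$ denotes a universal constant. The two logarithms in $\Lambda$ have different sources. The first counts the scales at which a scarce budget can be spread.

\begin{theorem}\label{thm:scarce}
For every $L>0$, $\ R^\star\ge c\min\{VT,\ (V^2N\Lambda_-)^{1/3}T^{2/3}\}$.
\end{theorem}

\begin{proof}[Proof sketch]
We hide bumps on a linear reward at $\Theta(\Lambda_-)$ scales of effort. At every scale, a unit of effort spent on a bump yields about the same gain and the same information. The defender must therefore search all scales with one budget.
\end{proof}

The second logarithm is the cost of locating steep rises.

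\begin{theorem}\label{thm:steep}
For every $L\ge2$, $\ R^\star\ge c\min\{T,\ T^{2/3}\log^{1/3}L\}$.
\end{theorem}

\begin{proof}[Proof sketch]
Two targets have complementary staircase rewards with $\Theta(1/\epsilon)$ steps of height $\epsilon$. At one step the staircases overlap, which gives a gain of $\epsilon$. Testing a step requires locating it first, at a cost of $\Omega(\epsilon^{-2}\log L)$ observations.
\end{proof}

\begin{corollary}\label{cor}
The following hold with universal constants, against both stochastic and adaptive attackers.
\begin{enumerate}
\item If $LB\le N$, the minimax regret is $\Theta\big(\min\{LBT,\ (L^2B^2N\Lambda)^{1/3}T^{2/3}\}\big)$.
\item If $LB\ge N$, it lies between
\[
c\big(NT^{2/3}+\min\{T,T^{2/3}\log^{1/3}L\}\big)\quad\text{and}\quad27\min\{N\Lambda^{1/3}T^{2/3},\ NT^{2/3}+T\}.
\]
These have the same order if $LB=O(N)$, if $T=O(N^3)$, or if $N=O(1)$.
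\item Without the Lipschitz assumption, it is $\Theta(NT^{2/3}+T)$.
\item For every $L>0$, there is a downward-closed subset of $\mathcal A$ on which Theorem~\ref{thm:main} is tight up to a constant.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The budget constraint and monotonicity make dual-mandate patrols much cheaper to learn than earlier bounds suggested. The budget reduces the dependence on the size of the park to $(N\log N)^{1/3}$, and monotonicity reduces the dependence on steepness to $\log^{1/3}L$. Both rates are optimal. Wherever our bounds match, adaptive attackers cost only a constant factor more than stochastic ones.

Two cases remain open. With a single shared budget and $LB/N$, $N$, and $T/N^3$ all large, our bounds differ by a factor of $O(\min\{N,\Lambda^{1/3}\})$. Our lower bounds also do not cover $B>N/2$.

\section*{Ethics and Broader Impact}

These results are theoretical, and QUAIL has not been tested on field data. Regret compares the defender with a fixed patrol facing the same sequence of reward functions, so it does not measure deterrence. Any deployment would need rangers to judge whether randomized patrols on a fine effort grid are safe and practical.

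\begin{thebibliography}{99}
\bibitem[Audibert et~al.(2014)]{audibert} Audibert, J.-Y.; Bubeck, S.; and Lugosi, G. 2014. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research} 39(1).
\bibitem[Beaglehole et~al.(2023)]{beaglehole} Beaglehole, D.; Hopkins, M.; Kane, D.; Liu, S.; and Lovett, S. 2023. Sampling equilibria: Fast no-regret learning in structured games. In \emph{SODA}.
\bibitem[Bichler and Ghosh(2026)]{bichler} Bichler, M.; and Ghosh, A. 2026. Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221.
\bibitem[Chen et~al.(2016)]{chen} Chen, W.; Wang, Y.; Yuan, Y.; and Wang, Q. 2016. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. \emph{JMLR} 17.
\bibitem[Dagan and Crammer(2018)]{dagan} Dagan, Y.; and Crammer, K. 2018. A better resource allocation algorithm with semi-bandit feedback. In \emph{ALT}.
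\bibitem[Dey et~al.(2026)]{dey} Dey, D.; Danait, V.; Bhore, S.; and Ghosh, A. 2026. Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.
\bibitem[Eldowa et~al.(2023)]{eldowa} Eldowa, K.; Esposito, E.; Cesari, T.; and Cesa-Bianchi, N. 2023. On the minimax regret for online learning with feedback graphs. In \emph{NeurIPS}.
\bibitem[Fontaine et~al.(2020)]{fontaine} Fontaine, X.; Mannor, S.; and Perchet, V. 2020. An adaptive stochastic optimization algorithm for resource allocation. In \emph{ALT}.
\bibitem[Karp and Kleinberg(2007)]{karp} Karp, R.; and Kleinberg, R. 2007. Noisy binary search and its applications. In \emph{SODA}.
\bibitem[Kleinberg(2004)]{kleinberg04} Kleinberg, R. 2004. Nearly tight bounds for the continuum-armed bandit problem. In \emph{NeurIPS}.
\bibitem[Kleinberg et~al.(2019)]{kleinberg19} Kleinberg, R.; Slivkins, A.; and Upfal, E. 2019. Bandits and experts in metric spaces. \emph{Journal of the ACM} 66(4).
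\bibitem[Koc\'ak et~al.(2014)]{kocak} Koc\'ak, T.; Neu, G.; Valko, M.; and Munos, R. 2014. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} Lattimore, T.; and Szepesv\'ari, C. 2020. \emph{Bandit Algorithms}. Cambridge University Press.
\bibitem[Montanari et~al.(2026)]{montanari} Montanari, G.; Fiegel, C.; Pla, C.; Saha, A.; and Perchet, V. 2026. Learning to allocate resources with censored feedback. arXiv:2602.06565.
\bibitem[Tang et~al.(2021)]{tang} Tang, W.; Ho, C.-J.; and Liu, Y. 2021. Bandit learning with delayed impact of actions. In \emph{NeurIPS}.
\bibitem[Xu et~al.(2021)]{xu} Xu, L.; Bondi, E.; Fang, F.; Perrault, A.; Wang, K.; and Tambe, M. 2021. Dual-mandate patrols: Multi-armed bandits for green security. In \emph{AAAI}. arXiv:2009.06560.
\bibitem[Zuo and Joe-Wong(2021)]{zuo} Zuo, J.; and Joe-Wong, C. 2021. Combinatorial multi-armed bandits for resource allocation. arXiv:2105.04373.
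\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:fixed}}

The function $h$ is nonnegative, with $h'(x)=\log(1+1/x)$ and $h''(x)=-1/(x(1+x))$. Some point of $\mathcal P$ is positive on every arm, and $h'(0+)=\infty$. Hence every $p^{(t)}$ is positive on every arm.

\begin{lemma}\label{lem:est}
Fix a round. Let $\E_t$ denote expectation given the past and the current reward functions, and write $\mu_{ij}=\mu_i^{(t)}(\psi_j)$. Then
\[
0\le\hat\mu_{ij}\le\frac{2}{w_{ij}},\qquad \mu_{ij}\le\E_t\hat\mu_{ij}\le c_j,\qquad \sum_jp_{ij}\big(\E_t\hat\mu_{ij}-\mu_{ij}\big)\le H\gamma .
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Since $p_j\le|W_j|\le w_j$, the numerator in Eq.~\ref{eq:est} lies between $0$ and $1+c_j\gamma_j=1+\gamma\le2$. This proves the first claim.

Fix a band with cap $c$, and let $\gamma'=\gamma/c$. Its levels occupy an interval $(u_0,u_1]$ of quantiles. Define $g(u)=\mu_k$ for $u\in(F_{k-1},F_k]$ with $k$ in the band, and $g(u)=c$ for $u>u_1$. Then $g$ is nondecreasing on $(u_0,\infty)$ with values in $[0,c]$.

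The variable $U$ is uniform, and $\E_t[X\mid U]=g(U)$ when $U\in(u_0,u_1]$. For $j$ in the band, the part of $(F_{j-1},F_j+\gamma']$ outside $W_j$ lies above $u_1$ and has length $w_j-|W_j|$. Therefore
\[
\E_t\hat\mu_j=\frac1{w_j}\int_{F_{j-1}}^{F_j+\gamma'}g(u)\,du .
\]
The integrand lies in $[\mu_j,c]$, which proves the second claim.

Since $g$ is nondecreasing, this average is at most the average over the rightmost subinterval of length $p_j$. Hence
\[
p_j(\E_t\hat\mu_j-\mu_j)\le\int_{F_{j-1}}^{F_j}\big(g(u+\gamma')-g(u)\big)\,du .
\]
Summing the right side over the band gives $\int_{u_1}^{u_1+\gamma'}g-\int_{u_0}^{u_0+\gamma'}g\le c\gamma'=\gamma$. Summing over the $H$ bands proves the third claim.
\end{proof}

\paragraph{Regret for the estimates}
Let $\Gamma_t$ be the objective in Eq.~\ref{eq:ftrl}, and let $D(q,p)=\Phi(p)+\langle\nabla\Phi(p),q-p\rangle-\Phi(q)$. First-order optimality gives $\Gamma_t(q)\le\Gamma_t(p^{(t)})-D(q,p^{(t)})$ for $q\in\mathcal P$. Thus
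\begin{equation}\label{eq:step}
\max_{\mathcal P}\Gamma_{t+1}\le\max_{\mathcal P}\Gamma_t+\eta\langle p^{(t)},\hat\mu^{(t)}\rangle+\sup_{q\ge0}\big\{\eta\langle q-p^{(t)},\hat\mu^{(t)}\rangle-D(q,p^{(t)})\big\}.
\end{equation}
The supremum separates over arms. For one arm write $p=p_{ij}^{(t)}$, $w=p+\gamma_j$, and $y=\eta\hat\mu_{ij}^{(t)}$. Lemma~\ref{lem:est} and $\eta\le1/8$ give $0\le y\le1/(4w)$. The function $\varphi$ to be maximized is concave, with $\varphi(p)=0$, $\varphi'(p)=y$, and
\[
\varphi''(q)=-\frac1{q(q+\gamma_j)}\le-\frac1{4pw}\qquad\text{for }q\in[p,2p].
\]
It follows that $\varphi'(2p)\le0$. So the maximum is attained in $[p,2p]$, and it is at most $\max_x\{yx-x^2/(8pw)\}=2pwy^2$.

Now sum Eq.~\ref{eq:step} over $t$. We have $\Gamma_1=\Phi$, and $\max\Gamma_{T+1}\ge\eta\sum_t\langle z,\hat\mu^{(t)}\rangle$ for every super arm $z$. Hence
\[
\sum_t\langle z-p^{(t)},\hat\mu^{(t)}\rangle\le\frac{\max\Phi}{\eta}+2\eta\sum_t\sum_{i,j}p_{ij}^{(t)}w_{ij}^{(t)}\big(\hat\mu_{ij}^{(t)}\big)^2 .
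\]

\paragraph{Regret for the rewards}
By Lemma~\ref{lem:est}, in every round
\[
\E_t[w_{ij}\hat\mu_{ij}^2]\le2\E_t\hat\mu_{ij}\le2c_j,\qquad \langle z-p,\mu\rangle\le\E_t\langle z-p,\hat\mu\rangle+NH\gamma .
\]
The defender's conditional expected reward is $\langle p,\mu\rangle$, so taking expectations proves Eq.~\ref{eq:fixed}.

With unit caps we have $H=1$ and $S=N$. Concavity and $h(x)\le x(1+\log(1+1/x))$ give
\[
\Phi(p)\le NJ\,h\Big(\frac1{J\gamma}\Big)\le\frac N\gamma\big(1+\log(1+J\gamma)\big)\le\frac N\gamma\log(eJ).
\]
If $\gamma<1/8$, Eq.~\ref{eq:fixed} is at most $6NT^{2/3}\log^{1/3}(eJ)$. Otherwise the trivial bound $NT$ is at most $8NT^{2/3}\log^{1/3}(eJ)$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Note that $\epsilon VT=N\Lambda/\epsilon^2=(V^2N\Lambda)^{1/3}T^{2/3}$. If $\epsilon>1/8$, the regret is at most $VT\le8\epsilon VT$, so assume $\epsilon\le1/8$.

If $r\le1$, then $LB/N=\bar cr\le1$ and $V=LB$. If $r>1$, then $B\le N$ forces $L>1$, so $\bar c=1$, $r=LB/N$, and $V=N$. In both cases
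\begin{equation}\label{eq:id}
\frac VN=\bar c\min\{1,r\},\qquad \delta=\frac{\epsilon}{\max\{1,r\}},\qquad \min\Big\{\frac NV,\frac NB\Big\}=\max\Big\{1,\frac1r\Big\}.
\end{equation}

\paragraph{Caps}
Both $V/N$ and $\min\{1,L\psi_j\}$ are at most $\bar c$, so the caps are well defined. They are valid because $\mu_i^{(t)}(\psi_j)\le\min\{1,L\psi_j\}$. They lie in $[V/N,\bar c]$, so $H\le\Lambda_-$ by Eq.~\ref{eq:id}. Finally, $c_j\le2V/N+2\min\{1,L\psi_j\}$, and $\sum_i\min\{1,L\beta_i\}\le V$ for every patrol. Hence $S\le4V$.

\paragraph{Discretization regret}
Put $x_j=\delta n_j$. Then $x_{j+1}-x_j=\delta(1+\lfloor x_j\rfloor)$, so
\begin{equation}\label{eq:gap}
\tfrac\delta2(1+x_j)\le x_{j+1}-x_j\le\delta(1+x_j).
\end{equation}
The upper bound gives $\psi_{j+1}-\psi_j\le\delta(B/N+\psi_j)$. Rounding a patrol down to the grid preserves feasibility and removes at most $2\delta B$ effort in total. This costs at most $2\delta LB=2\epsilon V$ per round.

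\paragraph{Range of the regularizer}
The lower bound in Eq.~\ref{eq:gap} gives $1+x_j\ge(1+\delta/2)^{j-1}$. Since $\log(1+\delta/2)\ge\delta/3$, for every $x\ge0$ we have
\[
\#\{j:\psi_j\le x\}\le2+\frac3\delta\log\Big(1+\frac NB\min\{x,1\}\Big).
\]
Let $Z$ be exponential with mean $B/V$. Jensen's inequality and Eq.~\ref{eq:id} give
\begin{equation}\label{eq:count}
\sum_je^{-V\psi_j/B}=\E\,\#\{j:\psi_j\le Z\}\le2+\frac3\delta\log\big(1+\max\{1,1/r\}\big)\le\frac{4\Lambda_-}\delta .
\end{equation}

For $\lambda>0$, the function $h(x)-\lambda x$ is maximized at $x=1/(e^\lambda-1)$, where it equals $-\log(1-e^{-\lambda})$. For $\lambda\ge1$ this gives $h(x)\le\lambda x+2e^{-\lambda}$. Apply it to arm $(i,j)$ with $\lambda=\Lambda_++V\psi_j/B$. Using $c_j\le1$, $\sum_{i,j}p_{ij}\psi_j\le B$, and Eq.~\ref{eq:count}, we obtain for all $p\in\mathcal P$
\[
\Phi(p)\le\frac{\Lambda_+S+V}{\gamma}+2Ne^{-\Lambda_+}\frac{4\Lambda_-}{\delta}\le\frac{5N\Lambda}\epsilon+\frac{3N\Lambda}\epsilon .
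\]
The last step uses $S\le4V$ and $e^{-\Lambda_+}\le1/(e\max\{1,r\})$.

\paragraph{Total regret}
Theorem~\ref{thm:fixed} now gives
\begin{equation}\label{eq:grid}
\Reg_\Psi(T)\le\frac{8N\Lambda}{\epsilon^2}+16\epsilon VT+\epsilon VT=25\epsilon VT .
\end{equation}
Adding the discretization regret gives $27\epsilon VT$.

The same bound applies to any initial segment of the run. With restarts at horizons $2^k$ for $0\le k\le\lfloor\log_2T\rfloor$, the constant becomes $27/(1-2^{-2/3})<73$. \qed

\section{Proof of Theorem~\ref{thm:free}}

For $L=N/B$ we have $r=\Lambda=1$, $V=N$, and $\delta=\epsilon=T^{-1/3}$, and all caps equal $1$. If $\epsilon>1/8$, the regret is at most $NT\le8NT^{2/3}$. Otherwise Eq.~\ref{eq:grid} gives $\Reg_\Psi(T)\le25NT^{2/3}$, since its proof used only monotonicity and the validity of the caps.

Given $\beta\in\mathcal A$, round every coordinate up to the grid. By Eq.~\ref{eq:gap}, the total effort is then at most $(1+2\delta)B$. Set the $\lceil2\delta N\rceil$ largest coordinates to zero. The remaining effort is at most $(1-2\delta)(1+2\delta)B\le B$, so the result is a super arm. By monotonicity it loses at most $2\delta N+1$ per round relative to $\beta$. This adds at most $2NT^{2/3}+T$ to the regret. \qed

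\section{Proof of Theorem~\ref{thm:scarce}}

Both lower bounds use the following standard facts \citep[Chapters 14 and 15]{ls}. Run one policy on two stochastic instances $\mu$ and $\mu'$ until a stopping time $\tau\le T$, and let $P$ and $Q$ be the laws of the stopped history. The chain rule for relative entropy gives
\begin{equation}\label{eq:kl}
\KL(P\|Q)=\E_P\sum_{t\le\tau}\sum_i\mathrm{kl}\big(\mu_i(\beta_i^{(t)}),\mu_i'(\beta_i^{(t)})\big),\qquad \mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)},
\end{equation}
where $\mathrm{kl}$ is the Bernoulli relative entropy. For any laws $P,Q$ and any event $A$, Pinsker's inequality and data processing give
\begin{equation}\label{eq:info}
|P(A)-Q(A)|\le\sqrt{\KL(P\|Q)/2},\qquad P(A)\log\frac1{Q(A)}\le\KL(P\|Q)+\log2 .
\end{equation}

\paragraph{Instances}
Set
\[
\ell=\min\Big\{L,\frac N{2B}\Big\},\quad a=\frac1{\max\{1,\ell\}},\quad D=\Big\lfloor\log_2\frac{aN}B\Big\rfloor,\quad K=\Big\lceil64\max\Big\{1,\Big(\frac{\ell BT}{ND}\Big)^{1/3}\Big\}\Big\rceil .
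\]
Then $\ell B\ge V/2$ and $aN/B\ge\max\{2,1/r\}$. The latter implies $D\ge1$ and $D\ge\Lambda_-/4$.

For each $s=2^kB/N$ with $0\le k<D$, divide $[s,2s]$ into $K$ equal open \emph{cells}, and write $s_I=s$ for each such cell $I$. All cells lie in $[B/N,a]$. Let $b_I$ be the tent supported on $I$ with slopes $\pm\ell/2$; its height is $\ell s_I/(4K)$. Draw independent bits $\omega_{iI}$ with
\[
\Pr(\omega_{iI}=1)=\pi_I:=\frac{B}{4NKDs_I},\qquad\text{and let}\qquad \mu_i(x)=\frac\ell2\min\{x,a\}+\sum_I\omega_{iI}b_I(x).
\]
Each $\mu_i$ has slopes in $[0,\ell]$, vanishes at zero, and is at most $\ell a/2\le1/2$. Also $\pi_I\le1/(4K)$ and $\sum_I\pi_I\le1/2$. Expectations below include the draw of $\omega$.

\paragraph{Reward of the best patrol}
Let $Y_i=s_I$ if $I$ is the only cell with $\omega_{iI}=1$. Let $Y_i=0$ if target $i$ has no bump or more than one. The $Y_i$ are independent and at most $a/2\le B/2$. We have $\sum_I\pi_Is_I=B/(4N)$ and $\prod_{I'\ne I}(1-\pi_{I'})\ge1/2$. Hence $Y=\sum_iY_i$ satisfies
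\[
\frac B8\le\E Y\le\frac B4,\qquad \E Y^2\le(\E Y)^2+\frac B2\E Y\le\frac{3B}4\E Y .
\]
Since $\min\{Y,B/2\}\ge Y-Y^2/(2B)$, it follows that $\E\min\{Y,B/2\}\ge B/16$.

There is a set $G$ of targets with $Y_i>0$ such that
\[
\tfrac12\min\{Y,B/2\}\le\sum_{i\in G}Y_i\le B/2 .
\]
Indeed, if $Y\le B/2$, take all such targets. Otherwise take one with $Y_i\ge B/4$ if it exists. If none exists, add targets until the sum first reaches $B/4$.

Place each $i\in G$ at the peak of its bump, which lies in $[B/N,2Y_i]$. This uses at most $B$ effort and leaves at most $(N-|G|)B/N$. Spread the remainder evenly over the other targets, each of which receives at most $B/N\le a$. The whole budget is then spent at efforts of at most $a$. Thus the optimal reward per round satisfies
\begin{equation}\label{eq:opt}
\E\,\mathrm{OPT}\ge\frac{\ell B}2+\frac\ell{4K}\cdot\frac B{32}.
\end{equation}

\paragraph{Reward of the defender}
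Fix any policy, and let $n_{iI}$ count the rounds with $\beta_i^{(t)}\in I$. The expected total reward is at most
\begin{equation}\label{eq:alg}
\frac{\ell BT}2+\frac\ell{4K}\,\Sigma,\qquad\text{where }\Sigma=\sum_{i,I}\pi_Is_I\,\E[n_{iI}\mid\omega_{iI}=1].
\end{equation}
Let $\nu_{iI}=s_I\E[n_{iI}\mid\omega_{iI}=0]$. The budget gives $\sum_{i,I}s_In_{iI}\le BT$. Each bit is zero with probability at least $1/2$, so $\sum_{i,I}\nu_{iI}\le2BT$.

Changing $\omega_{iI}$ from $0$ to $1$ alters $\mu_i$ only on $I$. There both means lie in $[\ell s_I/2,1/2]$ and differ by at most $\ell s_I/(4K)$. Each visit therefore contributes at most $\ell s_I/(4K^2)$ to Eq.~\ref{eq:kl}. Consider the joint law of the other bits and the history. Its version given $\omega_{iI}=0$ has relative entropy at most $\ell\nu_{iI}/(4K^2)$ with respect to its version given $\omega_{iI}=1$. Since $0\le n_{iI}\le T$, Pinsker's inequality gives
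\[
\E[n_{iI}\mid\omega_{iI}=1]\le\E[n_{iI}\mid\omega_{iI}=0]+T\sqrt{\frac{\ell\nu_{iI}}{8K^2}} .
\]
There are $NKD$ pairs $(i,I)$, and $\pi_Is_I=B/(4NKD)$ for each. Concavity of the square root and the choice of $K$ give
\[
\Sigma\le\frac{BT}{2K}+\frac{BT}4\sqrt{\frac{\ell BT}{4NDK^3}}\le\frac{BT}{128}+\frac{BT}{128}=\frac{BT}{64}.
\]
By Eqs.~\ref{eq:opt} and~\ref{eq:alg}, the average regret is at least
\[
\frac{\ell BT}{256K}\ge\frac{1}{256\cdot65}\min\big\{\ell BT,\ (\ell BT)^{2/3}(ND)^{1/3}\big\}.
\]
The bounds $\ell B\ge V/2$ and $D\ge\Lambda_-/4$ complete the proof. \qed

\section{Proof of Theorem~\ref{thm:steep}}

For $2\le L<2^{28}$, Theorem~\ref{thm:scarce} gives $R^\star\ge cT^{2/3}$, which suffices. Assume $L\ge2^{28}$ and set
\[
M=\lfloor L/2\rfloor,\quad \rho=\min\Big\{1,\Big(\frac{\log M}T\Big)^{1/3}\Big\},\quad K=\lceil5/\rho\rceil,\quad \epsilon=\frac1{2K},\quad m=\Big\lceil\frac1{100\epsilon^2}\Big\rceil .
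\]
Then $M\ge2^{27}$, $\rho/12\le\epsilon\le\rho/10$, and $\epsilon^3T\le(\log M)/1000$. Moreover $m-1\le T/2$. Indeed, $m=1$ if $\rho=1$, and otherwise $m-1\le1.44/\rho^2\le1.44\,T/\log M$.

\paragraph{Instances}
Divide $[1/4,3/4]$ into $K$ open cells of width $\epsilon$, and divide each cell into $M$ equal open \emph{slots}. For $\theta\in[M]^K$ define a continuous function $f_\theta$ as follows. Outside the cells, $f_\theta(x)=x$. Inside cell $k$, it is flat except for a linear rise of $\epsilon$ over the right half of slot $\theta_k$.

Let $f_{\theta,k}$ be the same function with the rise in cell $k$ moved to the left half of that slot, which we call the \emph{special slot}. Both functions are nondecreasing with slope at most $2M\le L$. The difference $f_{\theta,k}-f_\theta$ vanishes outside the special slot and equals $\epsilon$ at its midpoint $x^\star$.

Draw $k$ and $\theta$ independently and uniformly, and set
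\[
\mu_1(x)=f_{\theta,k}(x),\qquad \mu_2(x)=1-f_\theta(1-x).
\]
If $N>2$, let $b=(B-1)/(N-2)\in[0,1/2]$, and for $i\ge3$ let
\[
\mu_i(x)=\min\{1,Lb\}-\min\{1,L(b-x)_+\}.
\]
All these functions satisfy the assumptions of the model. Let $C=\sum_{i\ge3}\mu_i(b)$, with $C=0$ if $N=2$. The patrol $(x^\star,1-x^\star,b,\dots,b)$ earns $1+C+\epsilon$.

Any patrol with $\beta_1$ outside the special slot earns at most $1+C$. To see this, let $v=(\beta_1+\beta_2-1)_+$. The first two targets earn $1+f_\theta(\beta_1)-f_\theta(1-\beta_2)\le1+\min\{1,Lv\}$. The budget forces $\sum_{i\ge3}(b-\beta_i)_+\ge v$, so the other targets earn at most $C-\min\{1,Lv\}$. Hence each round with $\beta_1$ outside the special slot has regret at least $\epsilon$.

\paragraph{Locating the slot}
Fix a policy and consider three joint laws of $k$, $\theta$, and the history:
\begin{itemize}
\item Under $\PP_1$, the rewards are as above.
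\item Under $\PP_0$, we replace $\mu_1$ by $f_\theta$.
\item Under $\QQ$, we use the rewards of $\PP_0$ with $\theta_k$ replaced by $1$ in both $\mu_1$ and $\mu_2$.
\end{itemize}
Let $A$ be the event that $\beta_1$ visits the special slot at least $m$ times. Let $n$ be the number of rounds with $\beta_1$ in cell $k$ plus the number with $1-\beta_2$ in cell $k$.

Under $\PP_0$ the index $k$ is independent of the history, so $\E_0n\le2T/K=4\epsilon T$. The means under $\PP_0$ and $\QQ$ differ only at the observations counted by $n$. There they lie in $[1/4,3/4]$ and differ by at most $\epsilon$, so each such observation contributes at most $6\epsilon^2$ to Eq.~\ref{eq:kl}. Thus
\[
\KL(\PP_0\|\QQ)\le24\epsilon^3T\le0.024\log M .
\]

Let $A'=A\cap\{n\le32\epsilon T\}$. At most $n/m$ slots of cell $k$ receive $m$ or more visits from $\beta_1$. Under $\QQ$, the index $\theta_k$ is uniform given $k$ and the history. Therefore
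\[
\QQ(A')\le\frac{32\epsilon T}{mM}\le\frac{3.2\log M}{M}\le M^{-1/2}.
\]
By Eq.~\ref{eq:info}, $\PP_0(A')\le0.048+2/27<1/8$. Markov's inequality gives $\PP_0(n>32\epsilon T)\le1/8$. Hence $\PP_0(A)\le1/4$.

\paragraph{Detecting the gain}
Stop the history at the $m$th visit to the special slot, or at time $T$ if there is no such visit. The event $A$ is determined by $k$, $\theta$, and the stopped history. The means under $\PP_0$ and $\PP_1$ differ only at visits to the special slot, so the stopped laws have relative entropy at most $6\epsilon^2m\le0.12$. Pinsker's inequality gives $\PP_1(A)\le1/4+\sqrt{0.06}<1/2$.

Outside $A$, at least $T-m+1\ge T/2$ rounds have regret at least $\epsilon$, and no round has negative regret. The average regret is therefore at least $\epsilon T/4\ge\rho T/48$. Since $\log M\ge\frac12\log L$, the theorem follows. \qed

\section{Proof of Corollary~\ref{cor}}

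Our upper bounds hold against adaptive attackers and our lower bounds use stochastic ones, so each comparison applies to both models.

If $LB\le N$, then $V=LB$ and $\Lambda=\Lambda_-$, and part~1 follows from Theorems~\ref{thm:main} and~\ref{thm:scarce}.

If $LB\ge N$, then $V=N$, $L\ge2$, and $\Lambda=\log_2(2LB/N)\le\log_2L$. Theorems~\ref{thm:scarce} and~\ref{thm:steep} give the lower bound in part~2, and Theorems~\ref{thm:main} and~\ref{thm:free} give the upper bound. Both are $\Theta(NT^{2/3})$ if $LB=O(N)$ or $T=O(N^3)$. Both are $\Theta(\min\{T,T^{2/3}\log^{1/3}L\})$ if $N=O(1)$.

Part~3 follows from Theorem~\ref{thm:free} and from the lower bound in part~2 with $L\ge\max\{N,e^T\}$.

For part~4, the set $\mathcal A$ itself works when $LB\le N$. Otherwise form $\lfloor N/2\rfloor$ disjoint pairs of targets, give each pair its own budget $2B/N\le1$, and allow no effort on an unpaired target. After rescaling effort, each pair is a two-target problem with budget $1$ and Lipschitz constant $2LB/N=2^\Lambda$. We extend its rewards as constants beyond effort $2B/N$.

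The priors in the two preceding proofs do not depend on the policy, so we may draw an independent hard instance for each pair. From the viewpoint of one pair, the other pairs can be simulated as internal randomness of the policy. By the proof of Theorem~\ref{thm:steep}, each pair contributes average regret $\Omega(\min\{T,\Lambda^{1/3}T^{2/3}\})$. The feasible set is a product over pairs, so these regrets add. The total is $\Omega(\min\{NT,N\Lambda^{1/3}T^{2/3}\})$, which matches Theorem~\ref{thm:main}. \qed

\end{document}
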